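# Price-Based Rate Allocation for Inelastic Flows: An Exact Condition for Convergence in Density, and Tests for Ordinary Convergence under Regular Utilities

Claude

*Autonomous unpublished manuscript*

*Abstract*—**For network utility maximization with nonconcave utilities, Chiang, Zhang, and Hande proved that the canonical price-based algorithm reaches a global optimum if the price-based rates are continuous at every optimal price. They also stated that continuity at some optimal price is necessary. We show that this statement is false, and we study the algorithm without continuity.**

**First, for general nonconcave utilities on any network, all runs converge in density to a global optimum if and only if the concave relaxation has a unique solution and no rate in it lies inside a linear piece of its concave envelope. The remaining results assume regular (piecewise smooth) source responses, with ties broken at the smallest or largest maximizer. Under the same condition, an explicit step-size schedule keeps the total rate error over $T$ rounds at $O((\log T/\log\log T)^2)$. Continuity at a single optimal price gives ordinary convergence for this schedule and for steps $\beta/t^\gamma$, $1/2<\gamma<1$, but not always for steps $\beta/t$. Finally, for nondegenerate instances with a discontinuity at their unique optimal price, ordinary convergence is decided by a sign test on one eigenvector. If the test is passed, the explicit schedule converges from every initial price. If it is failed, every sufficiently small diminishing schedule fails from almost every nearby vector of bottleneck prices.**

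**Keywords:** Network utility maximization, Inelastic flows, Nonconvex optimization, Dual subgradient method, Pricing.

## I. Introduction and Review

### A. Overview

Shenker [15] observed that real-time and adaptive applications are poorly described by concave utilities. The pricing framework of Kelly, Maulloo, and Tan [9], however, relies on concavity. Without it the link prices still converge, but a source may switch forever between two distant rates [11].

Chiang, Zhang, and Hande [4], [7] asked when the unmodified price-based algorithm nevertheless finds a global optimum. Their main result [4, Theorem 2] is that continuity of the price-based rates at all optimal prices suffices. Their Theorem 3 states that continuity at one optimal price is necessary.

Section II shows that continuity is not necessary. It then gives a condition that is both necessary and sufficient for convergence in density, that is, convergence outside a vanishing fraction of the rounds (Theorem 1). The sufficiency theorem of [4] follows from it. For regular sources and an explicit schedule, the total rate error is polylogarithmic (Theorem 2).

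Section III asks, for regular sources, when the exceptional rounds stop altogether. With suitable step sizes, "all optimal prices" in [4] can be replaced by "one optimal price" (Theorem 3). For nondegenerate instances with no optimal price of continuity, the answer depends on the slowest mode of the price dynamics (Theorem 4).

All results concern the synchronous fluid model with fixed routes. Proofs of the theorems are in the appendices. We first review the model and earlier work.

### B. Nonconcave network utility maximization

Let $R$ be a routing matrix with nonzero 0–1 columns $r_s$, one for each source, and let $c$ be a vector of positive link capacities. The problem is

$$\text{maximize } \sum_s U_s(x_s)\quad\text{subject to } Rx\le c,\quad 0\le x_s\le M_s. \tag{1}$$

**Assumption 1.** Each $U_s:[0,M_s]\to\mathbb R\cup\{-\infty\}$ is upper semicontinuous, is finite on $(0,M_s]$, and attains its maximum only at $M_s>0$.

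This covers all continuous strictly increasing utilities, as well as the step utilities of real-time flows.

For a real path price $p$, let $X_s(p)$ be the set of maximizers of $U_s(x)-px$. Its smallest and largest elements are $x_s^-(p)$ and $x_s^+(p)$. Source $s$ is *tied* at a price vector $\lambda$ if $x_s^-(r_s^T\lambda)<x_s^+(r_s^T\lambda)$. The price-based rates are continuous at $\lambda$, in the sense of [4], exactly when no source is tied there.

Let $\hat U_s$ be the upper semicontinuous concave envelope of $U_s$. The *relaxation* is (1) with $\hat U_s$ in place of $U_s$, and $P$ is its solution set.

### C. Dual problem and canonical distributed algorithm

The set $\Lambda^*$ of optimal prices consists of the minimizers over $\lambda\ge0$ of

$$g(\lambda)=c^T\lambda+\sum_s\max_x\,[U_s(x)-(r_s^T\lambda)x].$$

A *run* of the canonical algorithm starts from any $\lambda(1)\ge0$ and satisfies

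$$x_s(t)\in X_s(r_s^T\lambda(t)),\qquad \lambda(t+1)=[\lambda(t)+\alpha_t(Rx(t)-c)]^+. \tag{2}$$

**Assumption 2.** The steps $\alpha_t$ are positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Both assumptions hold throughout. In an *endpoint run*, every source always returns its smallest or its largest maximizer. In a *uniform run*, either all sources always return the smallest, or all always return the largest. A run that meets no tie is of both kinds. Convergence of a run always refers to its rates.

We use the following standard facts on convex duality [13] and the subgradient method [2, Section 3.2].

**Fact 1.**

(i) The map $X_s$ has nonempty compact values and a closed graph, and $x_s^-(p)\ge x_s^+(p')$ for $p<p'$. The maximizers of $\hat U_s(x)-px$ form the interval $\operatorname{conv}X_s(p)$.

(ii) The sets $P$ and $\Lambda^*$ are nonempty and compact, and the relaxation has value $\min_{\lambda\ge0} g$. A pair $(x,\lambda)$ lies in $P\times\Lambda^*$ if and only if

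$$x_s\in\operatorname{conv}X_s(r_s^T\lambda)\ \ \forall s,\qquad Rx\le c,\qquad\lambda\ge0,\qquad\lambda^T(c-Rx)=0. \tag{3}$$

(iii) In every run, $\lambda(t)$ converges to some $\lambda^\infty\in\Lambda^*$.

### D. Known convergence conditions

The later conditions known to us also rest on continuity. Tychogiorgos, Gkelias, and Leung [16] treat more general nonconvex problems. To our recollection, the idea of requiring continuity around only one optimal price appears there. Example 2 shows that this requirement alone does not make the rates converge. Zhu and Martínez [18] assume a unique Lagrangian optimizer at the limiting multiplier. Andersson, Carlsson, and Olsson [1] use a similar assumption to obtain an optimal subsequential limit.

Averages of the primal iterates are known to approach the solution set of the convex problem [10], [6], and oscillations of subgradient sequences are studied in [3]. Our concern is with the rates that are actually transmitted.

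Several tools below are borrowed. The sufficiency half of Theorem 1 combines the averaging argument of [10] with the principle that weak convergence to an extreme point is strong [17]. Our counting of jumps follows the perceptron argument [12]. Appendix E uses the invariant-cone method of stable manifold theory.

## II. Nonconcave Utility Flows: An Exact Condition

### A. Is continuity necessary?

The following example shows that it is not. It is of the type constructed in [4, Appendix C] for another purpose.

**Example 1.** A link of capacity 2 carries two flows, with $U_1(x)=4\sqrt x-x$ on $[0,4]$ and $U_2(x)=x^2$ on $[0,1]$. Flow 1 sends $4/(1+\lambda)^2$. Flow 2 sends 1 if $\lambda<1$ and 0 if $\lambda>1$. Thus $g$ is strictly convex, and flow 2 is tied at the only optimal price $\lambda^*=1$. The optimal allocation is $(1,1)$.

For $\lambda<1$, the excess load lies in $(0,3(1-\lambda)]$. Once $\alpha_t<1/3$, a price below 1 therefore stays below 1. For $\lambda>1$, the excess load is less than $-1$, so the price soon becomes at most 1. At $\lambda=1$, either flow 2 sends 1 forever or the price falls below 1. Hence every run converges to $(1,1)$.

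Theorem 3 and Corollary 1 of [4] are therefore false as stated. The sufficiency theorem of [4] is unaffected.

### B. What replaces continuity?

**Condition E.** The relaxation has a unique solution $x^*$, and no $x_s^*$ lies in the interior of an interval on which $\hat U_s$ is affine.

For any fixed $\lambda\in\Lambda^*$, the second clause says that each $x_s^*$ is an endpoint of $\operatorname{conv}X_s(r_s^T\lambda)$. Indeed, $\hat U_s$ is affine on that interval. Conversely, an affine piece with $x_s^*$ in its interior has slope $r_s^T\lambda$, and so lies in that interval.

Take the weights $w_t=\alpha_t$. If $\inf_t t\alpha_t>0$, as for the steps $\beta/t$ of [4], we may instead take $w_t=1$. A run *converges in density* to $x$ if

$$\sum_{t\le T}w_t\|x(t)-x\|=o\Big(\sum_{t\le T}w_t\Big).$$

Ordinary convergence implies convergence in density. The following theorem is proved in Appendix A.

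**Theorem 1.** Fix the steps and either choice of weights. The following are equivalent.

(a) Condition E holds.

(b) Every run converges in density to a globally optimal solution of (1).

(c) At least one uniform run converges in density to some vector.

When they hold, the duality gap is zero and $x^*$ is the unique solution of (1).

If Condition E fails, then no initial price and no step sequence makes a uniform run converge. Zero duality gap is not enough: two flows with utility $x^2$ on $[0,1]$, sharing a link of capacity 1, have zero gap but violate Condition E.

If no source is tied at some optimal price, (3) shows that Condition E holds. If no source is tied at any optimal price, then $x(t)$ also converges by Fact 1, and its limit must be $x^*$. This recovers [4, Theorem 2].

### C. How many rounds are exceptional?

Call source $s$ *regular* if, for every $p\ge0$, there is $\eta>0$ with the following property. Each of the two functions, $x_s^+$ on $[p-\eta,p]$ and $x_s^-$ on $[p,p+\eta]$, is either constant or $C^1$ with strictly negative derivative.

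Logarithmic utilities are regular, as are step and piecewise linear utilities with finitely many pieces. So are $C^2$ sigmoidal utilities with $U_s''>0$ before the inflection point and $U_s''<0$ after it.

For any $\beta>0$, define the *factorial schedule*

$$\alpha_t=\beta/k!\qquad\text{for } k!\le t<(k+1)!,\quad k=1,2,\dots \tag{4}$$

This is $\beta/t$ with $t$ rounded down to a factorial. It satisfies Assumption 2 and requires no knowledge of the network. The next theorem is proved in Appendix B.

**Theorem 2.** Suppose that the sources are regular and Condition E holds. With the schedule (4), every endpoint run satisfies

$$\sum_{t\le T}\|x(t)-x^*\|=O\big((\log T/\log\log T)^2\big).$$

The constant may depend on the instance, on $\beta$, and on the run.

The same bound then holds for the number of rounds whose error exceeds any fixed tolerance, and for the total traffic offered in excess of capacity.

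## III. Nonconcave Utility Flows: Ordinary Convergence

### A. Is continuity at one optimal price enough?

With the steps $\beta/t$, it need not be.

**Example 2.** Two links have capacities $(2,1)$. Flow 1 uses both links and has utility $3x-x^2/2$ on $[0,3]$. Flow 2 uses link 1 and has utility $x^2$ on $[0,1]$. Then $x^*=(1,1)$, and no source is tied at the optimal price $(1/2,3/2)$.

Put $f=2-\lambda_1-\lambda_2$ and $y=\lambda_1-\lambda_2$. Let $\chi_t=1$ if flow 2 sends zero, and $\chi_t=0$ otherwise. Since $\lambda_1-1=(y-f)/2$, the value $\chi_t=1$ requires $y_t\ge f_t$, and it is forced by $y_t>f_t$.

Take $\alpha_t=1/(4t)$, and start with $1/4<f_1<1/2$ and $0<y_1<1/2$. Then

$$f_{t+1}=(1-2\alpha_t)f_t+\alpha_t\chi_t,\qquad y_{t+1}=y_t-\alpha_t\chi_t.$$

Since $(1-2\alpha_t)\alpha_t\ge\alpha_{t+1}$, induction gives $\alpha_t<f_t\le1/2$ and $0<y_t\le1/2$. In particular, the projection in (2) never acts.

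If $\chi_t$ were eventually zero, then $f_t$ would tend to zero while $y_t$ remained a positive constant. This would force $\chi_t=1$. So flow 2 is interrupted infinitely often, from an open set of initial prices.

Other step sizes remove this obstruction, as proved in Appendix C.

**Theorem 3.** Suppose that the sources are regular and that the price-based rates are continuous at one optimal price. Use the schedule (4), or any steps with $1/\alpha_{t+1}-1/\alpha_t\to0$, such as $\beta/t^\gamma$ with $1/2<\gamma<1$. Then every endpoint run converges to the unique solution of (1).

**Corollary 1.** Suppose that all flows are real-time flows, with utility $\bar U_s>0$ at rate $M_s$ and zero below it. Use the steps of Theorem 3. Then every run is eventually constant at an optimal allocation if and only if the linear relaxation has a unique solution and each of its rates is $0$ or $M_s$.

*Proof:* The stated condition is Condition E, so it is necessary by Theorem 1. For sufficiency, a solvable linear program has an optimal primal–dual pair in which every tight inequality has a positive multiplier [5]. At such a price, $r_s^T\lambda<\bar U_s/M_s$ for admitted flows and $r_s^T\lambda>\bar U_s/M_s$ for rejected ones. Theorem 3 applies, and the rates take finitely many values. ■

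For a line network with unit rates and integer capacities, $R$ is totally unimodular, so this condition holds for almost all values $(\bar U_s)$. In contrast, the hypothesis of [4, Theorem 2] fails for real-time flows whenever they do not all fit. An optimal price is then nonzero, and it stays optimal when scaled up until the first tie appears.

### B. Discontinuity at the only optimal price

Suppose that the sources are regular and Condition E holds. Suppose also that the optimal price $\lambda^*$ is unique and that the set $J$ of sources tied there is nonempty.

For $s\in J$, put $\theta_s=1$ if $x_s^*$ is the smallest maximizer, and $\theta_s=-1$ if it is the largest. Let $B$ be the set of links with $\lambda_l^*>0$. We identify $\mathbb R^B$ with the price vectors that vanish outside $B$, and write $\bar r_s$ for the restriction of $r_s$ to $B$.

Let $-h_s\le0$ be the derivative of the response of source $s$ at $r_s^T\lambda^*$. For $s\in J$, use the one-sided derivative of the branch through $x_s^*$. Define

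$$A=\sum_s h_s\,\bar r_s\bar r_s^T.$$

We call such an instance *nondegenerate* if:

- every link saturated by $x^*$ belongs to $B$;
- the derivative defining $h_s$ exists for every $s\notin J$;
- the smallest eigenvalue $\mu$ of $A$ is simple, and its unit eigenvector $v$ satisfies $r_s^Tv\ne0$ for all $s\in J$.

**Theorem 4.** Consider a nondegenerate instance.

(a) Suppose that the numbers $\theta_s r_s^Tv$, $s\in J$, all have the same sign. Then, with the schedule (4), every endpoint run converges to $x^*$.

(b) Otherwise there is $\eta>0$ with the following property. For every step sequence with $\sum\alpha_t^2\le\eta^2$, and for Lebesgue-almost every $\lambda(1)\in\mathbb R^B$ within distance $\eta$ of $\lambda^*$, no endpoint run converges.

The proofs are in Appendices D and E. Part (b) covers every sufficiently late tail of every admissible schedule. If only one source is tied, the test in (a) is passed automatically.

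**Example 3.** Each of two links carries one local flow with utility $4\sqrt x-x$ on $[0,4]$ and another with utility $x^2$ on $[0,1]$. A fifth flow uses both links and has utility $6\sqrt x-x$ on $[0,9]$.

For both $c=(3,2)$ and $c=(3,3)$, Condition E holds and $\lambda^*=(1,1)$. Moreover, $A=I+\frac23\mathbf 1\mathbf 1^T$ and $v=(1,-1)/\sqrt2$.

For $c=(3,2)$, one inelastic flow is admitted and the other is rejected, so (a) applies. For $c=(3,3)$, both are admitted, so (b) applies. Adding capacity can thus destroy convergence. The example also shows that "in density" cannot be deleted from Theorem 1.

## IV. Concluding Remarks

We have studied the canonical algorithm for two notions of convergence.

- For general utilities, convergence in density of all runs is equivalent to Condition E.
- For regular sources and endpoint runs, the schedule (4) gives ordinary convergence if continuity holds at one optimal price, or if the instance is nondegenerate and passes the sign test. If a nondegenerate instance fails the test, all sufficiently small schedules fail from almost every nearby vector of bottleneck prices.

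We have not classified ordinary convergence for irregular sources. Nor have we done so when every optimal price has a tie and the instance is degenerate or has several optimal prices. Theorem 1 still applies in these cases.

## Appendix A: Proof of Theorem 1

*Proof:* Fix a run. Put $d_t=\lambda(t)-\lambda^\infty$, $p_s=r_s^T\lambda^\infty$, and $W_T=\sum_{t\le T}w_t$. We first note that

$$\sum_{t\le T}\frac{w_t}{\alpha_t}(d_{t+1}-d_t)=o(W_T). \tag{5}$$

For $w_t=\alpha_t$, the sum telescopes. For $w_t=1$, it equals

$$\frac{d_{T+1}}{\alpha_T}-\frac{d_1}{\alpha_1}-\sum_{t=2}^Td_t\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)=o(1/\alpha_T)=o(T).$$

By (2), $Rx(t)-c\le(d_{t+1}-d_t)/\alpha_t$. For large $t$, equality holds on the links with $\lambda_l^\infty>0$. Also, every limit point of $x_s(t)$ lies in $X_s(p_s)$. By (5) and (3), every limit point of the weighted averages of $x(t)$ therefore lies in $P$.

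*(a) implies (b).* The averages tend to $x^*$. If $x_s^*=x_s^-(p_s)$, then $x_s(t)-x_s^*\ge-o(1)$. Since the average of this difference tends to zero, so does the average of its absolute value. The case $x_s^*=x_s^+(p_s)$ is symmetric.

Since $x_s^*\in X_s(p_s)$, (3) gives $\sum_sU_s(x_s^*)=g(\lambda^\infty)$. So the gap is zero and $x^*$ solves (1). Every solution of (1) then solves the relaxation, and hence equals $x^*$.

*(b) implies (c).* Uniform runs exist.

*(c) implies (a).* Let a uniform run converge in density to $x$. Then $x\in P$. By Fact 1(i), the limit points of $x_s(t)$ are endpoints of $\operatorname{conv}X_s(p_s)$, so each $x_s$ is an endpoint. It remains to prove that $P=\{x\}$.

Let $\sigma=c-Rx$, and consider a link with $\sigma_l>0$. By (2),

$$\frac{\lambda_l(t+1)-\lambda_l(t)}{\alpha_t}\le|(R(x(t)-x))_l|-\sigma_l\mathbf 1\{\lambda_l(t+1)>0\}.$$

By (5), the rounds with $\lambda_l(t+1)>0$ have weighted density zero. Since $w_t$ is nonincreasing, so do the rounds with $\lambda_l(t)>0$. Hence there is a subsequence along which $x(t)\to x$ and $\lambda(t)^T\sigma=0$. Fix a sufficiently late round $t$ in it, and put $q_s=r_s^Td_t$.

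Let $x'\in P$ and $z=x-x'$. If $z_s>0$, then $x_s>x_s^-(p_s)$. Thus $x_s(t)>x_s^-(p_s)$, which forces $q_s\le0$. Likewise, $z_s<0$ forces $q_s\ge0$. So $z_sq_s\le0$ for every $s$.

On the other hand, (3) gives $(\lambda^\infty)^TRz=0$, and therefore

$$\sum_sz_sq_s=\lambda(t)^TRz=\lambda(t)^T(c-Rx')\ge0.$$

It follows that $q_s=0$ whenever $z_s\ne0$.

Suppose that the run uses largest maximizers. Each source with $z_s\ne0$ then has $x_s(t)=x_s^+(p_s)$. As $t$ is late and $x_s$ is an endpoint, $x_s=x_s^+(p_s)$. Thus $z\ge0$. With smallest maximizers we get $z\le0$ instead.

In either case, $\sum_sp_sz_s=0$ implies that $z_s=0$ whenever $p_s>0$. If $p_s=0$, then $X_s(0)=\{M_s\}$, so again $z_s=0$. Hence $x'=x$. ■

## Appendix B: Local Estimates and Proof of Theorem 2

Assume regularity and Condition E, and fix an endpoint run. The letter $C$ denotes constants that may change from line to line. The *duration* of a set of rounds is the sum of its steps.

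Put $\sigma=c-Rx^*$, and call link $l$ *slack* if $\sigma_l>0$. Let $d_t=\lambda(t)-\lambda^\infty$ and $\rho_t=\|d_t\|$. Let $d_t^\circ\ge0$ be the part of $d_t$ on the slack links. Suppressing $t$, write $q_s=r_s^Td_t$ and $\Delta=x(t)-x^*$. Monotonicity gives $q_s\Delta_s\le0$. The update is

$$d_{t+1}=d_t+\alpha_t(R\Delta-\sigma)+\nu_t, \tag{6}$$

where $\nu_t\ge0$ comes from the projection. For large $t$, $\nu_t$ vanishes on the links with $\lambda_l^\infty>0$.

Define $J$ and $\theta_s$ as in Section III-B, at the price $\lambda^\infty$. A source $s\in J$ *jumps* in round $t$ if $\theta_sq_s<0$, or if $q_s=0$ and $\Delta_s\ne0$. Let $\chi_t=1$ if some source jumps, and $\chi_t=0$ otherwise. By regularity, there is $\delta>0$ such that, for large $t$,

$$\theta_s\Delta_s\ge\delta\ \text{ if $s$ jumps},\qquad|\Delta_s|\le C|q_s|\ \text{ otherwise}. \tag{7}$$

In particular, $\|\Delta\|\le C(\rho_t+\chi_t)$. For a slack link and large $t$, this gives

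$$\lambda_l(t+1)-\lambda_l(t)\le\alpha_t\Big(C\chi_t-\frac{\sigma_l}2\mathbf 1\{\lambda_l(t+1)>0\}\Big). \tag{8}$$

**Lemma 1.** Each of the following inequalities holds for all sufficiently large $t$.

(a) For fixed $N\ge1$, with $C$ independent of $N$,

$$\rho_{t+1}^2\le\rho_t^2-2\alpha_t\Big(N\|d_t^\circ\|^2+\sum_s|q_s\Delta_s|\Big)+C_N\alpha_t^2\rho_t^2+C\alpha_t^2\chi_t.$$

(b) For fixed $\lambda'\in\Lambda^*$ and $u=\lambda'-\lambda^\infty$,

$$u^T(d_{t+1}-d_t)\ge\alpha_t\sum_s|r_s^Tu|\,|\Delta_s|\qquad\text{and}\qquad u^Td_t\le0.$$

(c) For some constants $m,C_0>0$, $\ \rho_{t+1}^2\le(1-m\alpha_t)\rho_t^2+C_0\alpha_t^2\chi_t$.

(d) For some fixed vector $u_0$, $\ u_0^T(d_{t+1}-d_t)\ge\alpha_t(\chi_t-C\rho_t)$.

*Proof:* (a) On a slack link, $\lambda_l^\infty=0$ and eventually $N\lambda_l(t)\le\sigma_l$. On the other links, use nonexpansiveness of the projection. Coordinate by coordinate, we obtain

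$$\rho_{t+1}\le\|d_t-N\alpha_td_t^\circ+\alpha_tR\Delta\|.$$

Square this and apply (7).

(b) By (3), $u^T\sigma=0$. Also $u^T\nu_t\ge0$, since $u_l\ge0$ wherever $\lambda_l^\infty=0$. Monotonicity gives $\Delta_s\,r_s^T(\lambda'-\lambda(t))\ge0$. If $r_s^Tu\ne0$, then $r_s^T(\lambda'-\lambda(t))$ eventually has the sign of $r_s^Tu$. The first inequality now follows from (6). Thus $u^Td_t$ is eventually nondecreasing. It tends to zero, which gives the second inequality.

(c) Let $I_s$ be the closed interval $\{p:x_s^*\in\operatorname{conv}X_s(p)\}$. By (3),

$$\Lambda^*=\{\lambda\ge0:\ \sigma^T\lambda=0,\ r_s^T\lambda\in I_s\ \forall s\}.$$

This is a polytope. Applying (b) to its finitely many vertices shows that, eventually, $\lambda^\infty$ is the point of $\Lambda^*$ nearest to $\lambda(t)$.

Hoffman's theorem [8] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. Writing $D_s=\operatorname{dist}(r_s^T\lambda(t),I_s)$, we obtain

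$$\rho_t^2\le C\Big(\|d_t^\circ\|^2+\sum_sD_s^2\Big).$$

Clearly $D_s\le|q_s|$. We also have $D_s\le C|\Delta_s|$. For a jumping source this follows from (7). Any other source responds on a branch through $x_s^*$. Either that branch is constant, and $D_s=0$, or its derivative is bounded away from zero. Thus $D_s^2\le C|q_s\Delta_s|$, and (a) with $N=1$ proves (c).

(d) If $J$ is empty, take $u_0=0$. Otherwise, let $z$ be a convex combination of the vectors $\theta_sr_s$, $s\in J$. It is impossible that $z$ vanishes on all links with $\lambda_l^\infty>0$ and is nonpositive on all other saturated links. If it were so, moving $x^*$ slightly in the corresponding direction would preserve (3), contradicting uniqueness.

Strictly separate the compact set of these $z$ from the closed cone just described. This gives a vector $u_0$ that vanishes on slack links, is nonnegative where $\lambda_l^\infty=0$, and satisfies $\theta_sr_s^Tu_0>0$ on $J$. Scale it so that $\theta_sr_s^Tu_0\ge1/\delta$ on $J$, and apply (6) and (7). ■

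For the schedule (4), *stage $k$* consists of the rounds $k!\le t<(k+1)!$. Its step is $a_k=\beta/k!$ and its duration is $\beta k$.

**Lemma 2.** Use the schedule (4). For large $k$ and $k!\le t\le(k+1)!$,

$$\rho_t\le Ca_k(1+ke^{-m\tau/8}),\qquad\text{where }\tau=a_k(t-k!).$$

In particular, $\rho_t\le Ca_k$ throughout the second half of stage $k$.

*Proof:* Write $a=a_k$ and $V_t=\rho_t^2-C_0a\,u_0^Td_t$. Then $\rho_t^2/2-Ca^2\le V_t\le2\rho_t^2+Ca^2$. When Lemma 1(c) and (d) are combined, the jump terms cancel, leaving

$$V_{t+1}\le V_t-ma\rho_t^2+Ca^2\rho_t\le(1-ma/4)V_t+Ca^3.$$

Hence $\rho_t^2\le C(a^2+e^{-m\tau/4}\rho_{k!}^2)$. For $z_k=\rho_{k!}/a_k$, this yields

$$z_{k+1}^2\le C(k+1)^2(1+e^{-m\beta k/4}z_k^2).$$

So $z_k=O(k)$, and the lemma follows. ■

*Proof of Theorem 2:* Summing Lemma 2 over stage $k$ gives $\sum\rho_t=O(k)$. Summing Lemma 1(d) over the same stage gives

$$\sum\chi_t\le C\,\frac{\rho_{k!}+\rho_{(k+1)!}}{a_k}+C\sum\rho_t=O(k).$$

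By (7), the total error in stage $k$ is $O(k)$. The first $T$ rounds meet $O(\log T/\log\log T)$ stages. ■

## Appendix C: Proof of Theorem 3

*Proof:* Let $\lambda'$ be an optimal price without ties. Condition E holds, so Appendix B applies. By (7), it suffices to show that there are finitely many jumps.

Put $u=\lambda'-\lambda^\infty$ and $y_t=-u^Td_t$. Each $s\in J$ is tied at $\lambda^\infty$ but not at $\lambda'$, so $r_s^Tu\ne0$. By Lemma 1(b), there is $b>0$ such that, eventually,

$$0\le y_t\le C\rho_t,\qquad y_{t+1}\le y_t-b\alpha_t\chi_t. \tag{9}$$

A jump in round $t$ therefore requires $y_t\ge b\alpha_t$.

*Steps with $1/\alpha_{t+1}-1/\alpha_t\to0$.* Define

$$Z_t=\frac{\rho_t^2+(C_0/b)\alpha_ty_t}{\alpha_t^2},\qquad z_t=\frac{\rho_t}{\alpha_t}.$$

We have $\alpha_t/\alpha_{t+1}=1+o(\alpha_t)$. Lemma 1(c) and (9) give

$$Z_{t+1}\le(1+o(\alpha_t))(Z_t-m\alpha_tz_t^2),\qquad Z_t\le z_t^2+Cz_t.$$

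Fix $\omega>0$. When $Z_t\ge\omega$, the ratio $z_t^2/Z_t$ is bounded away from zero. For large $t$, we then have $Z_{t+1}\le(1-m_\omega\alpha_t)Z_t$ with a constant $m_\omega>0$. When $Z_t<\omega$, we have $Z_{t+1}<2\omega$ for large $t$.

Since $\sum\alpha_t=\infty$, it follows that $\limsup Z_t\le2\omega$. Thus $Z_t\to0$. A jump requires $Z_t\ge C_0$, so the jumps stop.

*Factorial steps.* By Lemma 2, $y_t\le Ca_k$ at the middle of stage $k$. By (9), the number of jumps in the second half of the stage is bounded independently of $k$. That half therefore contains a jump-free block of duration at least a constant times $k$.

By Lemma 1(c), at the end of this block $y_t\le C\rho_t\le Ca_ke^{-m'k}$ for some $m'>0$. For large $k$, this is less than $ba_{k+1}$. Since $y_t$ is nonincreasing, stage $k+1$ contains no jump. ■

## Appendix D: Proof of Theorem 4(a)

*Proof:* Here $\lambda^\infty=\lambda^*$. Choose the sign of $v$ so that $\theta_sr_s^Tv>0$ on $J$.

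We first check that $\mu>0$. If $\mu=0$, every source has $r_s^Tv=0$ or $h_s=0$. In the latter case, regularity makes its branch through $x_s^*$ locally constant. Then $(x^*,\lambda^*+\epsilon v)$ satisfies (3) for small $\epsilon>0$, contradicting uniqueness of $\lambda^*$.

Suppose, for a contradiction, that there are infinitely many jumps.

*Step 1: Two inequalities.* A source that does not jump has $\Delta_s=-h_sq_s+o(\rho_t)$. A source that jumps has $(r_s^Tv)\Delta_s\ge\delta|r_s^Tv|$. Since $Av=\mu v$, there is $b>0$ with

$$v^Td_{t+1}\ge(1-\mu\alpha_t)v^Td_t+2b\alpha_t\chi_t-C\alpha_t\|d_t^\circ\|_1-o(\alpha_t\rho_t).$$

By (8), for each fixed $N$ and large $t$,

$$\|d_{t+1}^\circ\|_1\le(1-N\alpha_t)\|d_t^\circ\|_1+C'\alpha_t\chi_t,$$

where $C'>0$ does not depend on $N$. Define $y_t=v^Td_t-(b/C')\|d_t^\circ\|_1$, so that $y_t\le\rho_t$ and $|y_t|\le C\rho_t$. Taking $N$ large gives

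$$y_{t+1}\ge(1-\mu\alpha_t)y_t+b\alpha_t\chi_t-o(\alpha_t\rho_t). \tag{10}$$

Let $\xi_t=\|d_t-(v^Td_t)v\|$. Every source, whether or not it jumps, satisfies $|q_s\Delta_s|\ge h_sq_s^2-o(\rho_t^2)$. As $\mu$ is simple, there is $\gamma>0$ with

$$\sum_s|q_s\Delta_s|\ge\mu\rho_t^2+\gamma\xi_t^2-C\rho_t\|d_t^\circ\|-o(\rho_t^2).$$

Insert this in Lemma 1(a), and use $N\|d_t^\circ\|^2-C\rho_t\|d_t^\circ\|\ge-C^2\rho_t^2/(4N)$. Since $N$ is arbitrary,

$$\rho_{t+1}^2\le(1-2\mu\alpha_t+o(\alpha_t))\rho_t^2-2\gamma\alpha_t\xi_t^2+C_1\alpha_t^2\chi_t \tag{11}$$

for a constant $C_1>0$. When $y_t>0$, we have $0\le\rho_t-y_t\le C\xi_t$. In that case, put $\psi_t=\rho_t^2/y_t^2\ge1$.

*Step 2: The prices enter a cone around $v$.* We claim that there is a sequence of jump rounds along which $\rho_t\le C\alpha_t$ and $y_t\ge-o(\alpha_t)$.

By Lemma 2, $\rho_t\le Ca_k$ in the second half of stage $k$. Iterating (10), with $\mu>0$, then gives $y_t\ge-o(a_k)$ uniformly in the last quarter. This proves the claim if infinitely many last quarters contain a jump.

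Otherwise, Lemma 1(c) gives $\rho_{(k+1)!}\le Ca_ke^{-m\beta k/10}=o(a_{k+1})$, and $\rho_t$ does not increase before the next jump. The first jump of each late stage that contains one then has $\rho_t=o(\alpha_t)$. This again proves the claim.

After a late jump of this kind, (10) and (11) give $y_{t+1}\ge b\alpha_t/2$ and $\rho_{t+1}\le C\alpha_t$. Hence there is a constant $\Psi\ge C_1/b^2$ such that $y_t>0$ and $\psi_t\le\Psi$ at arbitrarily late times.

*Step 3: Motion inside the cone.* Suppose that $t$ is large, $y_t>0$, and $\psi_t\le\Psi$. Put $\zeta_t=\alpha_t/y_t$. By (10) and (11), there is a constant $\gamma_1>0$ such that

$$y_{t+1}\ge y_t(\pi_t+b\chi_t\zeta_t)>0,\qquad\psi_{t+1}\le\frac{\pi_t^2\psi_t'+C_1\chi_t\zeta_t^2}{(\pi_t+b\chi_t\zeta_t)^2},$$

where

$$\pi_t=1-\mu\alpha_t-o(\alpha_t),\qquad\psi_t'=\psi_t-\gamma_1\alpha_t(\sqrt{\psi_t}-1)^2+o(\alpha_t).$$

Expanding the denominator, and using $2\pi_t\psi_t'\ge1$, gives

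$$\psi_{t+1}\le\max\{\psi_t',C_1/b^2\},\qquad\text{and}\qquad\psi_{t+1}\le\psi_t'\ \text{ if }\ \chi_t\zeta_t\le b/C_1. \tag{12}$$

Choose $\psi_0>1$ so close to 1 that $\psi_t<\psi_0$ forces $\theta_sq_s>0$ on $J$. This is possible because $d_t/\rho_t$ is then close to $v$.

If $\psi_t<\psi_0$, there is no jump, so $\psi_{t+1}\le\psi_t'$. Moreover, $\psi_t'<\psi_0$. Indeed, $\psi_t'\le\psi_t+o(1)$ always, and $\psi_t'\le\psi_t$ when $\psi_t\ge(1+\psi_0)/2$. The jumps would therefore stop forever, contrary to our assumption.

It follows that $\psi_t\ge\psi_0$, and hence $\psi_t'\le\psi_t-\gamma_2\alpha_t$ for a constant $\gamma_2>0$. By Step 2, (12), and induction, $y_t>0$ and $\psi_0\le\psi_t\le\Psi$ for all large $t$.

Put $H=\Psi/\gamma_2$. By (12), every late block of consecutive rounds with duration greater than $H$ contains a jump with $\zeta_t>b/C_1$.

*Step 4: The end of a stage.* For large $k$, take a final block of stage $k$ and an initial block of stage $k+1$, each with duration in $(H,H+1]$. The first block contains a jump, after which $y\ge ba_k$.

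Since $\pi_t\ge e^{-3\mu\alpha_t}$ for large $t$, we have $y_t\ge ba_ke^{-6\mu(H+1)}$ throughout the second block. In that block,

$$\zeta_t\le\frac{e^{6\mu(H+1)}}{b(k+1)}<\frac b{C_1}$$

for large $k$. This contradicts Step 3. So there are finitely many jumps, and (7) gives $x(t)\to x^*$. ■

## Appendix E: Proof of Theorem 4(b)

*Proof:* Fix the steps, and consider endpoint runs from the stated ball. Since $\lambda^*$ minimizes $g$, we have $\rho_{t+1}^2\le\rho_t^2+C\alpha_t^2$. Hence $\rho_t\le C\eta$ and $\alpha_t\le\eta$ for all $t$.

The proofs of (7), (8), and Lemma 1(d) use only closeness to $\lambda^*$. For small $\eta$, these estimates therefore hold for all $t$, with constants that depend only on the instance.

By Theorem 1, a convergent run tends to $x^*$, so it has finitely many jumps. By (8), its slack prices eventually vanish. Call a run *quiet from $T$* if $\chi_t=0$ and $d_t^\circ=0$ for all $t\ge T$. Let $Q_T\subset\mathbb R^B$ be the set of values $d_T$ of such runs.

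*Step 1: $Q_T$ has measure zero.* From time $T$ on, a quiet run lies in the cone

$$K=\{d\in\mathbb R^B:\theta_sr_s^Td\ge0\ \ \forall s\in J\}.$$

Neither $v$ nor $-v$ belongs to $K$. By compactness, there is $\epsilon>0$ such that $d^TAd\ge(\mu+5\epsilon)\|d\|^2$ on $K\cup v^\perp$.

Let $e_t$ be the difference of the prices in two runs that are quiet from $T$. Both use the $C^1$ branches through $x^*$. For small $\eta$ and $t\ge T$,

$$e_{t+1}=(I-\alpha_t(A+G_t))e_t,\qquad\|G_t\|\le\epsilon.$$

Each run's own $d_t$ obeys a recursion of the same form. Since $d_t\in K$,

$$\rho_{t+1}\le(1-(\mu+3\epsilon)\alpha_t)\rho_t. \tag{13}$$

Write $e_t^\perp=e_t-(v^Te_t)v$. If $\|e_t^\perp\|\le|v^Te_t|$, then

$$|v^Te_{t+1}|\ge(1-(\mu+2\epsilon)\alpha_t)|v^Te_t|,\qquad\|e_{t+1}^\perp\|\le(1-(\mu+3\epsilon)\alpha_t)|v^Te_t|.$$

So the inequality $\|e_t^\perp\|\le|v^Te_t|$ persists. Since $\sum\alpha_t=\infty$, the resulting lower bound on $\|e_t\|$ is incompatible with (13) for the two runs, unless $e_t=0$.

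Any two distinct points of $Q_T$ therefore have a difference $e$ with $|v^Te|<\|e^\perp\|$. Thus $Q_T$ lies in a Lipschitz graph over $v^\perp$, and has measure zero.

*Step 2: Slack prices return to zero quickly.* Let $t_1<t_2$ be consecutive times at which $d_t^\circ=0$, and let $\ell$ be the duration of $[t_1,t_2)$. Lemma 1(d) gives

$$\sum_{t_1\le t<t_2}\alpha_t\chi_t\le C\eta(1+\ell).$$

For each $t\in[t_1,t_2-1)$, some slack link has $\lambda_l(t+1)>0$. Summing (8) over $[t_1,t_2)$ and over the slack links gives $\ell\le\eta+C\eta(1+\ell)$. For small $\eta$, it follows that $\ell\le C\eta$.

*Step 3: Back to the initial prices.* For a run that is quiet from $T$, record which sources jump in each round before $T$, and in which of these rounds $d_t^\circ=0$. There are countably many pairs of a time $T$ and a record.

Two runs with the same record use the same Lipschitz branch of each response in each round. Their price difference satisfies $\|e_{t+1}\|\le(1+C\alpha_t)\|e_t\|$. The projection does not act on $B$, so the part of $e_t$ on $B$ changes by at most $C\alpha_t\|e_t\|$ in round $t$. For $t_1,t_2$ as in Step 2 and small $\eta$, we obtain

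$$\|e_{t_2}\|\ge(1-C\eta e^{C\eta})\|e_{t_1}\|\ge\|e_{t_1}\|/2.$$

Slack prices vanish at times 1 and $T$, so $\|e_1\|\le2^T\|e_T\|$.

For a fixed record, $d_1$ is thus a Lipschitz function of $d_T\in Q_T$. Lipschitz maps within $\mathbb R^B$ send null sets to null sets. The initial prices of convergent runs therefore lie in a countable union of null sets. ■
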